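# Learning Non-Recursive $\mathcal{ALER}$ Definitions under Role Closure Is 2ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Nienhuys-Cheng test whether an $\mathcal{ALER}$ definition covers an example by closing the roles of the knowledge base while leaving its concepts open. We ask how hard it is to decide whether some non-recursive definition, over the given vocabulary, covers a positive example and avoids a negative one. We show that the problem is 2ExpTime-complete, already for an empty terminology, one atom and one role. The smallest solution can have triply exponential size and can require triply exponentially many steps of their refinement operator, even when a disjunction of two fixed concepts would do. For definitions without value restrictions, we determine the cost of each missing fact. With $m$ missing facts in a knowledge base of size $n$, time $n^{O(2^m)}$ suffices, and for every sufficiently large fixed $m$, time $n^{\Omega(2^m)}$ is necessary, unconditionally. The problem for $\mathcal{ALER}$ becomes ExpTime-complete if no fact is missing, and $\Sigma_2^p$-complete if disjunction is allowed.

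## 1 Introduction

A learning system needs a language of hypotheses and a test telling it which examples a hypothesis covers. In description logics the test is not obvious, since a list of known role fillers never entails a non-trivial value restriction under the Open World Assumption. Badea and Nienhuys-Cheng [3] therefore *close the roles*: the known fillers are taken to be all the fillers. Concepts stay open, so a person not known to be rich may or may not be rich. As their language they choose $\mathcal{ALER}$, leaving out disjunction as a guard against overfitting.

The two choices interact. Coverage may have to be established by cases, but a hypothesis cannot list the cases.

*Example 1* (after the Oedipus example in [2]). Let $F$ stand for *Friend*, and consider the Abox

$$\{F(j,p),\ F(j,q),\ F(p,q),\ F(q,r),\ Rich(p),\ \neg Rich(r)\}.$$

The concept $\exists F.(Rich\sqcap\exists F.\neg Rich)$ covers $j$. The witness is $q$ if $q$ is rich, and $p$ otherwise. No single witness serves in both cases.

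Thus one example with $m$ missing facts stands for $2^m$ complete examples, all of which must satisfy the same concept. These examples are very much alike, since they have the same individuals and the same role tuples. *Can they nevertheless be as hard to generalize as $2^m$ unrelated examples?*

The bound given in [3] is NP-hardness. The closest later work is that of Funk et al. [7]. Using products and simulations, they show that separating sets of examples by an $\mathcal{EL}$ concept is ExpTime-complete. They also show that the problem is undecidable over open-world $\mathcal{ALC}$ knowledge bases. Ten Cate et al. [4] prove a doubly exponential lower bound on the size of fitting tree-shaped queries. Jung et al. [10] study open-world separation in languages with disjunction, obtaining 2ExpTime-completeness when a guarded ontology is part of the input. For deduction, Schaerf [12] showed that reasoning by cases makes instance checking hard, and closed predicates have been studied in query answering [11]. To our knowledge, the complexity of learning with the coverage test of [3] has not been investigated.

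We answer the question affirmatively, by making each of the $2^m$ cases act as one tape cell of an alternating Turing machine. No terminology is needed. For one positive and one negative example, and non-recursive definitions, the results are as follows.

| Hypothesis | No missing facts | Missing facts allowed |
|---|---|---|
| one $\mathcal{ALER}$ definition without $\forall$ | in P | **2ExpTime-complete** |
| one $\mathcal{ALER}$ definition | ExpTime-complete | **2ExpTime-complete** |
| several $\mathcal{ALER}$ definitions, tested jointly | ExpTime-complete | ExpTime-complete |
| one definition with disjunction ($\mathcal{ALCR}$) | in P | $\Sigma_2^p$-complete |

The main results are the two bold entries (Theorem 12), the triply exponential bounds on size and refinement length (Theorem 13 and Corollary 14), and the bound for a fixed number of missing facts (Theorem 15). The other entries locate the source of the difficulty.

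## 2 The learning problem under role closure

$\mathcal{ALER}$ concepts are built from $\top$, $\bot$ and *literals* $A,\neg A$ using $C\sqcap D$, $\forall R.C$ and $\exists R.C$. Here $A$ is an atom and $R$ is a non-empty conjunction of primitive roles. The semantics is the usual one, with unique names. Adding $C\sqcup D$ gives $\mathcal{ALCR}$. Unless stated otherwise, a concept is an $\mathcal{ALER}$ concept.

A concept is *existential* if it has no value restriction. The *conjuncts* of a concept are its top-level conjuncts, and its *depth* is the nesting depth of its restrictions. We write $ex(C)$ for the number of occurrences of existential restrictions in $C$ that lie inside no value restriction.

The background knowledge is an $\mathcal{ALER}$ knowledge base $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ of size $n$, whose role assertions are split into primitive ones. Examples are individuals of $\mathcal K$. A hypothesis is a sufficient definition $H\leftarrow C$. Throughout, *the target $H$ does not occur in $\mathcal K$, and $C$ uses only atoms and roles of $\mathcal K$*.

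**Definition 1.** A *missing fact* is a pair of an atom $A$ and an individual $x$ of $\mathcal K$ such that neither $A(x)$ nor $\neg A(x)$ is in $\mathcal A$. A *world* is a model of $\mathcal K$ whose domain is the set of individuals, each denoting itself, and in which each primitive role denotes exactly its asserted tuples. $\mathcal K$ is *plain* if $\mathcal T=\emptyset$ and its concept assertions form a consistent set of literal assertions.

Let $m\le n^2$ be the number of missing facts. There are at most $2^m$ worlds, and exactly $2^m$ if $\mathcal K$ is plain. Whether a choice of the missing facts gives a world can be checked in polynomial time.

In [3, Definition 9], $H\leftarrow C$ covers $x$ if $H(x)$ follows from the definition and $\mathcal K$, on the assumption that the known role fillers are all the fillers. Restricting a model of this kind to the named individuals gives a world and preserves the concepts true of them. Conversely, a world becomes such a model when $H$ is interpreted as $C$. The test can therefore be stated as follows.

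**Definition 2.** $C$ *covers* $x$ if $C$ is true of $x$ in every world. $C$ *separates* $a$ from $b$ if it covers $a$ and does not cover $b$. *Separability* is the problem of deciding, given $\mathcal K,a,b$, whether such a $C$ exists.

The covering algorithm of [3, Section 5] seeks, for each positive example, a definition that covers it and no negative example. By closure under conjunction, such definitions exist iff every positive example is separable from every negative one.

## 3 Deciding separability

**Proposition 3.** *Separability is decidable in time $2^{O(n2^m)}$. If a separating concept exists, there is one of depth at most $2^{n2^m}$ and size at most $2^{2^{O(n2^m)}}$.*

*Proof.* Let $[C]$ be the set of pairs $(w,x)$ such that $C$ is true of $x$ in the world $w$. There are at most $N=2^{n2^m}$ such sets. The sets $[C\sqcap D]$, $[\exists R.C]$ and $[\forall R.C]$ can be computed from $[C]$, $[D]$ and $R$, and there are at most $2^n$ inequivalent roles.

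Start with the sets of $\top$, $\bot$ and the literals. As long as some constructor produces a new set from those already found, add that set. This stops after at most $N$ additions and yields every $[C]$. Each set is obtained with a concept whose syntax tree has height at most $N$. It remains to look for a set containing all pairs $(w,a)$ and omitting some pair $(w,b)$. ∎

For existential concepts, the usual product and simulation argument (cf. [7]) does better. We name the elements of the product, as they will also be needed for the lower bound.

**Definition 4.** A *team* is a map $g$ from worlds to individuals. $C$ *holds on* $g$ if, in every world $w$, it is true of $g(w)$. A *witness* for $\exists R.D$ on $g$ is a team $g'$ on which $D$ holds and such that each $g'(w)$ is an $R$-filler of $g(w)$.

Clearly $\exists R.D$ holds on $g$ iff it has a witness.

**Proposition 5.** *Separability by existential concepts is decidable in time $n^{O(2^m)}$.*

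*Proof.* If there is no world, nothing separates. Otherwise fix a world $w_0$. For teams $g,g'$, let $S(g,g')$ be the set of primitive roles linking $g(w)$ to $g'(w)$ for every $w$. Let $\preceq$ be the largest relation between teams and individuals such that $g\preceq y$ implies:

- every literal holding on $g$ is true of $y$ in $w_0$;
- whenever $S(g,g')\neq\emptyset$, all its roles link $y$ to one individual $y'$ with $g'\preceq y'$.

Then $g\preceq y$ iff every existential concept holding on $g$ is true of $y$ in $w_0$. One direction is an induction on the concept. For the other, the relation defined by the right-hand side satisfies both conditions. Indeed, if the second failed for $g'$, each candidate $y'$ would falsify some existential $D_{y'}$ holding on $g'$. Then $\exists R.D$ would hold on $g$ and be false of $y$, where $R$ is the conjunction of $S(g,g')$ and $D$ that of the $D_{y'}$.

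There are at most $n^{2^m}$ teams, and $\preceq$ is computed by repeatedly deleting offending pairs. Finally, $a$ is separable from $b$ iff, for some $w_0$, the constant team $a$ is not related to $b$. ∎

## 4 Computing with missing facts

We first describe a game played on $2^m$ copies of one automaton, and then express that game in an Abox. Using one component per tape cell is familiar from lower bounds for concurrent systems, such as [8]. Here, however, the components cannot be listed in the input. They differ only in the values of the missing facts, which will serve as their addresses.

### 4.1 A game on all worlds at once

**Definition 6.** A *game* $G$ consists of a number $m\ge1$, finite sets $\Lambda$ of letters and $Z$ of states, an initial state $z_0$, final states $F\subseteq Z$, and maps

$$\iota:Z\to\{1,\dots,m\},\qquad \delta:Z\times\{0,1\}\times\{0,1\}\times\Lambda\to Z.$$

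There is one *copy* for each $\sigma\in\{0,1\}^m$. In a round, the opponent chooses a bit $c$ and the learner replies with a letter $\lambda$. Copy $\sigma$ then moves from its state $z$ to $\delta(z,\sigma_{\iota(z)},c,\lambda)$.

A *plan* is a finite binary tree: either a leaf, or $(\lambda_0,\pi_0;\lambda_1,\pi_1)$ with letters $\lambda_c$ and plans $\pi_c$. A leaf is *good* for $(\sigma,z)$ if $z\in F$. A compound plan is good for $(\sigma,z)$ if, for both $c$, the plan $\pi_c$ is good for $(\sigma,\delta(z,\sigma_{\iota(z)},c,\lambda_c))$.

A *position* is a map $f:\{0,1\}^m\to Z$. A plan *wins from* $f$ if it is good for every $(\sigma,f(\sigma))$. It *wins* $G$ if it wins from the constant position $z_0$.

We use alternating machines $M$ with states $Q$, tape alphabet $\Gamma$ and two transition functions $\theta_0,\theta_1:Q\times\Gamma\to Q\times\Gamma\times\{-1,+1\}$. Every state is existential or universal, and some states are accepting. The machine starts in state $q_0$ on a blank ring of $2^m$ cells.

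An *accepting tree* is a finite tree of configurations, rooted in the initial one, whose leaves are accepting. An existential inner node has one of its two successors as its child. A universal inner node has both, listed separately even if equal.

**Proposition 7.** *From $M$ and $m\ge1$ one can construct, in time polynomial in $m$ and the size of $M$, a game with $\Lambda=\Gamma\times\{0,1\}$ and $O(m|Q||\Gamma|)$ states that has a winning plan iff $M$ has an accepting tree. Moreover, every winning plan yields an accepting tree with no more leaves and no greater height.*

*Proof.* Copy $\sigma$ represents the cell with address $\sigma$, least significant bit first. There is an absorbing, non-final *dead* state, on which $\iota=1$. The other states are tuples

$$(p,q,\gamma,\alpha,\beta,\kappa,d).$$

Here $p\in\{0,\dots,m\}$ is a phase, $q\in Q$ is the machine state, $\gamma\in\Gamma$ is the content of the cell, and $d=\pm1$ is a direction. The bits $\alpha,\beta,\kappa$ are a head flag, a match flag and a carry. Put $\iota=\max(p,1)$. A tuple is final if $p=0$ and $q$ is accepting. The initial state is $(1,q_0,\text{blank},0,1,1,+1)$.

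Suppose that a copy reads its own bit $v$, the opponent's bit $c$ and the letter $(\gamma',e)$.

*Phase $0$: the learner announces the scanned symbol $\gamma'$.* The copy dies if $\alpha=1$ and $\gamma\ne\gamma'$. Otherwise let $e^*=c$ if $q$ is universal and $e^*=e$ if not, and let $\theta_{e^*}(q,\gamma')=(q',\gamma'',d')$. The new state is $(1,q',\bar\gamma,\alpha,1,1,d')$, where $\bar\gamma=\gamma''$ if $\alpha=1$ and $\bar\gamma=\gamma$ otherwise.

*Phase $p\ge1$: the learner announces that bit $p$ of the new head address is $e$.* The copy dies if $\alpha=1$ and $e\ne v\oplus\kappa$. Otherwise let $\beta'=1$ iff $\beta=1$ and $e=v$. Let $\kappa'=1$ iff $\kappa=1$ and $(v,d)$ is $(1,+1)$ or $(0,-1)$. The new state is $(p+1,q,\gamma,\alpha,\beta',\kappa',d)$ if $p<m$, and $(0,q,\gamma,\beta',1,1,d)$ if $p=m$.

No copy dies along a winning plan. In the first $m$ rounds the learner spells an arbitrary address, and exactly the copy with that address acquires the head flag. The position then represents the initial configuration, up to a rotation of the ring.

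Now consider a phase $0$ position representing a configuration. The copy with the head flag survives the next $m+1$ rounds iff the learner announces its symbol and then its address plus $d'$, modulo $2^m$. No other copy can die in these rounds. The position reached represents the $e^*$-successor of the configuration.

An accepting tree therefore gives a winning plan, by induction on the tree. Conversely, all leaves of a winning plan are in phase $0$. Keep both subtrees at inner phase $0$ nodes with a universal state, and one subtree at all other inner nodes. The remaining phase $0$ nodes form an accepting tree. ∎

### 4.2 The knowledge base $\mathcal K_G$

Given a game $G$, we build a plain knowledge base with one atom $A$ and one role $P$. An individual has *label* $1$ if it satisfies $A$, and label $0$ otherwise. The principal individuals are:

- the examples $a,b$, with label $0$;
- the *claims* $(z,v)\in Z\times\{0,1\}$, with label $0$;
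- four *referees* $t_0,t_1,r_0,r_1$, with label $0$;
- two *sinks* $s_0,s_1$ and two *blockers* $j_0,j_1$, each labelled by its subscript;
- $u_1,\dots,u_m$, whose labels are the only missing facts.

A world is thus a vector $\sigma\in\{0,1\}^m$, where $\sigma_i$ is the label of $u_i$. The claim $(z,v)$ stands for a copy in state $z$ which asserts that $\sigma_{\iota(z)}=v$. The referees $t_e$ will check such assertions, and $r_c$ will play the opponent's bit $c$.

We use $k=3+2|\Lambda|$ *colours*, namely $stop$, $test_0$, $test_1$ and the $move_{c,\lambda}$, identified with $1,\dots,k$. For a claim $y=(z,v)$ and a colour $i$, define a set $N_i(y)$ by the table.

| Colour $i$ | $N_i(z,v)$ |
|---|---|
| $stop$ | $\{s_1\}$ if $z\in F$, and $\{s_0\}$ otherwise |
| $test_v$ | $\{u_{\iota(z)}\}$ |
| $test_{1-v}$ | $\{s_{1-v}\}$ |
| $move_{c,\lambda}$ | $\{\delta(z,v,c,\lambda)\}\times\{0,1\}$ |

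Referees have an additional colour $0$. For a referee $y$ and $0\le i\le k$, put $N_i(y)=\{s_0,s_1\}$, with the exceptions

$$N_{stop}(y)=\{s_0\},\qquad N_{test_e}(t_e)=\{s_{1-e}\},\qquad N_{move_{c,\lambda}}(r_c)=\{t_0,t_1,r_0,r_1\}.$$

Write $x\to x'$ for the assertion $P(x,x')$. The role assertions are the following.

1. For each $N_i(y)$ defined above there is a *wire* $y\to y[i,1]\to\dots\to y[i,k]$ of $k$ new individuals, and $y[i,k]\to y'$ for each $y'\in N_i(y)$. The label of $y[i,l]$ is $1$ iff $l=i$.
2. $a\to(z_0,0)$ and $a\to(z_0,1)$, and $b\to y$ for each referee $y$.
3. Each sink and each $u_i$ has both sinks as fillers.
4. Every individual other than $j_0$ has both blockers as fillers. The individual $j_0$ has no fillers.

$\mathcal K_G$ has $O(k^2|Z|+m)$ assertions. Call an individual *settled* if it is $b$ or is reachable from $b$. The settled part depends only on $\Lambda$ and contains no $u_i$. Hence the concepts true of a settled individual are the same in all worlds. Call an individual *regular* if it is not a blocker, and a team regular if all its values are.

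### 4.3 Properties of $\mathcal K_G$

We first turn plans into concepts.

**Proposition 8.** *For every plan $\pi$ there is an existential concept $C_\pi$, depending only on $\pi$ and $\Lambda$, which is false of $b$ and is true of $a$ in every world $\sigma$ such that $\pi$ is good for $(\sigma,z_0)$. In particular, a winning plan gives a separating concept.*

*Proof.* The concept $U=\exists P.(\neg A\sqcap\exists P.\top)$ is true of the sinks and the $u_i$, and false of the blockers. For $1\le i\le k$ put

$$\langle i\rangle D=(\exists P)^i.\bigl(A\sqcap(\exists P)^{k+1-i}.D\bigr),$$

where exponents denote repetition. Suppose that $D$ is false of the blockers. Since no path leaves the blockers, $\langle i\rangle D$ is false of them too. For the same reason, a path of length $k+1$ from a claim or referee $y$ to an instance of $D$ must follow a wire. Only wire $i$ has label $1$ at place $i$. Thus $\langle i\rangle D$ is true of $y$ iff $D$ is true of some member of $N_i(y)$.

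For a leaf put $W_\pi=\langle stop\rangle(A\sqcap U)$. For $\pi=(\lambda_0,\pi_0;\lambda_1,\pi_1)$ put

$$W_\pi=\langle test_0\rangle(\neg A\sqcap U)\ \sqcap\ \langle test_1\rangle(A\sqcap U)\ \sqcap\ \langle move_{0,\lambda_0}\rangle W_{\pi_0}\ \sqcap\ \langle move_{1,\lambda_1}\rangle W_{\pi_1}.$$

By induction, $W_\pi$ is false of the blockers and of all referees. For a leaf this is because $N_{stop}(y)=\{s_0\}$. Otherwise $t_e$ falsifies the $test_e$ conjunct, and $r_c$ falsifies the $move_{c,\lambda_c}$ conjunct.

If $\pi$ is good for $(\sigma,z)$, then $W_\pi$ is true of the claim $(z,\sigma_{\iota(z)})$ in the world $\sigma$. For $stop$ and the tests this is read from the table. For a move leading to the state $z'$, choose the claim $(z',\sigma_{\iota(z')})$ and use induction. So $C_\pi=\exists P.W_\pi$ is as required. ∎

For the converse we must deal with arbitrary concepts. These may use value restrictions, and their witnesses may follow wires of different colours in different worlds. The blockers remove the first difficulty, and colour $0$ removes the second. (A device similar to the blockers is used in [5] to bound role depth.)

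Say that a settled individual $y$ *matches* a team $g$ if, in some world $\sigma$, the label of $g(\sigma)$ equals that of $y$.

**Lemma 9.** *Let $C$ hold on a regular team $g$.*

1. *If $y$ is regular, settled and matches $g$, then every conjunct of $C$ that is false of $y$ has the form $\exists P.D$, and all its witnesses on $g$ are regular.*
2. *$C$ is true of every sink that matches $g$. In particular, it is true of at least one sink.*

*Proof.* First, a concept true of both blockers is equivalent to $\top$. None of its conjuncts is $\bot$ or a literal, since the blockers have different labels. None is an existential restriction, since $j_0$ has no fillers. For a conjunct $\forall P.D$, the concept $D$ is true of both fillers of $j_1$, so $D\equiv\top$ by induction.

(1) The conjunct is neither $\top$ nor $\bot$. It is not a literal, because $y$ matches $g$. It is not $\forall P.D$, because $D$ would be true of both blockers. So it is some $\exists P.D$. Then $D$ is false of all fillers of $y$, including the blockers, and hence no witness uses a blocker.

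(2) Use induction on the depth of $C$, for all regular teams at once. If $C$ were false of a matching sink, (1) would give a concept of smaller depth that holds on a regular team and is false of both sinks. But one of the sinks matches that team. ∎

**Lemma 10.** *Let $g$ be a team of claims and $g_1$ a witness for $\exists P.D$ on $g$. Suppose that $\exists P.D$ is false of a referee $y$. Then there is one colour $i\ge1$ such that $g_1(\sigma)=g(\sigma)[i,1]$ for all $\sigma$. Moreover, there are a team $g'$ and a concept $D'$ such that:*

- *$g'(\sigma)\in N_i(g(\sigma))$ for all $\sigma$;*
- *$D'$ holds on $g'$ and is false of every member of $N_i(y)$;*
- *$D'$ occurs in $D$ outside all value restrictions.*

*Proof.* $D$ is false of the blockers, so $g_1(\sigma)=g(\sigma)[i_\sigma,1]$ for some colours $i_\sigma\ge1$. Let $i$ be their common value if they are all equal, and let $i=0$ otherwise. Put $g_l(\sigma)=g(\sigma)[i_\sigma,l]$ for $1\le l\le k$.

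For every $l$, the individual $y[i,l]$ matches $g_l$. This is clear if $i\ge1$. If $i=0$, then $y[0,l]$ has label $0$, and some $i_\sigma$ differs from $l$.

Now $D$ holds on $g_1$ and is false of $y[i,1]$. Apply Lemma 9(1) $k$ times, each time passing to the filler concept of a false conjunct and to a witness for it. For $l<k$ the witness must be $g_{l+1}$, since $g_{l+1}(\sigma)$ is the only regular filler of $g_l(\sigma)$. The last application gives $D'$, false throughout $N_i(y)$, and a regular team $g'$ with $g'(\sigma)\in N_{i_\sigma}(g(\sigma))$ on which $D'$ holds.

Since $N_0(y)=\{s_0,s_1\}$, Lemma 9(2) excludes $i=0$. ∎

**Proposition 11.** *If $C$ separates $a$ from $b$ in $\mathcal K_G$, then $G$ has a winning plan with at most $ex(C)$ leaves and height at most the depth of $C$.*

*Proof.* We prove the following statement by induction on $ex(C)$.

> If $C$ holds on a team of claims $g(\sigma)=(f(\sigma),v(\sigma))$ and is false of all four referees, then a plan within the stated bounds wins from $f$.

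The proposition follows by applying Lemma 9(1) once to the constant team $a$ and the individual $b$.

Fix one witness for each existential conjunct of $C$. Every referee $y$ matches $g$, so some existential conjunct $E_y$ is false of $y$. Lemma 10 gives a colour $i_y$, a team $g'_y$ and a concept $D'_y$. The colour is determined by the conjunct, through its fixed witness. By Lemma 9(2), $N_{i_y}(y)\ne\{s_0,s_1\}$.

Suppose that $i_y=stop$ for some $y$. Then $D'_y$ is false of $s_0$, so $s_0$ does not match $g'_y$. Hence $g'_y(\sigma)=s_1$, and so $f(\sigma)\in F$, for all $\sigma$. A leaf wins, and $ex(C)\ge1$.

Otherwise $i_{t_e}=test_e$ for both $e$, and $i_{r_c}=move_{c,\lambda_c}$ for some letters $\lambda_0,\lambda_1$. Since $D'_{t_e}$ is false of $s_{1-e}$, each $g'_{t_e}(\sigma)$ has label $e$ in the world $\sigma$. When $v(\sigma)=e$, this individual is $u_{\iota(f(\sigma))}$. Taking both values of $e$, we obtain

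$$v(\sigma)=\sigma_{\iota(f(\sigma))}\quad\text{for all }\sigma.$$

Consequently the states of the claims in $g'_{r_c}$ form exactly the position reached from $f$ by the round $(c,\lambda_c)$. The concept $D'_{r_c}$ holds on this team and is false of all referees. By induction it gives a plan $\pi_c$, and $(\lambda_0,\pi_0;\lambda_1,\pi_1)$ wins from $f$.

The conjuncts $E_{r_0}$ and $E_{r_1}$ have different colours, so they are distinct. Hence $ex(C)\ge ex(D'_{r_0})+ex(D'_{r_1})$, which bounds the number of leaves. Both $D'_{r_c}$ have smaller depth than $C$, which bounds the height. ∎

## 5 The cost of learning

We use the results of [6] that alternating polynomial space equals ExpTime and alternating exponential space equals 2ExpTime.

**Theorem 12.** *Separability is 2ExpTime-complete, both for $\mathcal{ALER}$ concepts and for existential concepts. Hardness holds for plain knowledge bases with one atom and one role, in which the part reachable from the negative example is fixed and has no missing facts.*

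*Proof.* The upper bounds are Propositions 3 and 5.

Fix a 2ExpTime-complete language and a one-tape alternating machine that accepts it in exponential space, with binary branching. For an input $\omega$, let $M_\omega$ write $\omega$ on the tape and then run this machine. It has $O(|\omega|)$ states and a fixed alphabet. Choose $m$, polynomial in $|\omega|$, so that every computation fits on the ring, and let $G$ be the game of Proposition 7.

If $\omega$ is accepted, an existential concept separates $a$ from $b$ in $\mathcal K_G$, by Proposition 8. If not, no $\mathcal{ALER}$ concept does, by Proposition 11. The settled part is fixed because $\Lambda$ is. ∎

Since $b$ is settled, the lower bound also holds if a negative example is required to satisfy $\neg C$ in every world.

For existential concepts over plain knowledge bases, the theorem holds under the ordinary Open World Assumption as well. Every world is a model. Every model contains a world, obtained by deleting unnamed elements and unasserted tuples, and an existential concept true in that world remains true in the model. So in this case the two coverage tests agree.

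### 5.1 Size of definitions and length of refinement chains

**Theorem 13.** *There are two fixed existential concepts $E_0,E_1$ and, for every $m\ge1$, a plain knowledge base $\mathcal K_m$ with one atom, one role, $O(m)$ assertions and $m$ missing facts, such that:*

1. *some existential concept separates $a$ from $b$;*
2. *every separating $\mathcal{ALER}$ concept $C$ has depth at least $T=2^{2^m-1}$ and satisfies $ex(C)\ge2^T$;*
3. *$E_0\sqcup E_1$ separates $a$ from $b$.*

*Proof.* Take a fixed deterministic machine that marks its starting cell, uses the other $2^m-1$ cells as a binary counter, and accepts when the counter overflows. It makes at least $T$ steps before accepting. Declare all its states universal, with $\theta_0=\theta_1$. It then has an accepting tree, and every accepting tree has height at least $T$ and at least $2^T$ leaves.

Extend the game of Proposition 7 by two letters $quit_0,quit_1$ and a final state $z_*$ with $\iota(z_*)=1$. Put $\delta(z_0,v,c,quit_v)=z_*$, and let all other new transitions lead to the dead state. Since $\iota(z_0)=1$, the letter $quit_v$ kills every copy with $\sigma_1\ne v$. The winning plans are therefore unchanged. Let $\mathcal K_m$ be the knowledge base of the extended game. Propositions 7, 8 and 11 give (1) and (2).

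Let $E_v$ be the concept that Proposition 8 assigns to the plan $(quit_v,\text{leaf};quit_v,\text{leaf})$. It does not depend on $m$. It is false of $b$, and true of $a$ whenever $\sigma_1=v$. This gives (3). ∎

With one atom we have $m\le n$. By Proposition 3, the worst-case size of a smallest separating concept is then exactly of order $2^{2^{2^{\Theta(n)}}}$. The depth bound shows that even a representation with shared subconcepts must be doubly exponential.

We now apply this to the downward operators $\rho_0$ and $\rho$ of [3]. A step of either operator does one of three things:

- it adds a literal, a concept $\exists P.\top$ or a value restriction to some subconcept;
- it merges two existential restrictions;
- it changes a role or the inside of a value restriction.

Between steps, concepts are put into normal form by equivalence-preserving rewriting. This can copy subconcepts, so a bound on size does not by itself give the same bound on the number of steps.

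**Corollary 14.** *Every chain of $\rho_0$ or $\rho$ from $\top$ to a concept separating $a$ from $b$ in $\mathcal K_m$ has at least $2^{2^{2^m-1}}$ steps.*

*Proof.* A refinement step raises $ex$ by at most one. The only normalization rule of [3] that can raise it is

$$\exists P.C\sqcap\forall P.D\ =\ \exists P.(C\sqcap D)\sqcap\forall P.D,$$

applied outside all value restrictions, where it adds $ex(D)$.

All concepts in the chain cover $a$, since the last one does. So in any world, the left-hand side of such an application is true of some individual. That individual has a filler, and therefore has $j_0$ as a filler. Thus $D$ is true of $j_0$ and has no existential conjunct, which means that $ex(D)=0$. The number of steps is hence at least the final value of $ex$. ∎

### 5.2 A fixed number of missing facts

In Proposition 5, each missing fact doubles the exponent of the running time. This cannot be avoided. The proof combines our construction with the method of Adachi, Iwata and Kasai [1], who derive polynomial lower bounds for games from the time hierarchy.

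**Theorem 15.** *There is an $\varepsilon>0$ such that the following holds for every sufficiently large fixed $m$. No deterministic multitape Turing machine decides separability by existential concepts in time $O(n^{\varepsilon2^m})$, even for plain knowledge bases with one atom, one role and $m$ missing facts.*

*Proof.* Put $h=2^{m-2}$, and let $\ell$ denote input length. By the time hierarchy theorem [9], some language $L$ is decidable on a multitape machine in time $O(\ell^{h/2})$ but not in time $O(\ell^{h/3})$. By the quadratic one-tape simulation [9], a one-tape machine $S$ decides $L$ in time $O(\ell^h)$. We may assume that $S$ leaves its answer in its first cell and then idles.

For large $\ell$, an entry of the space-time table of $S$ on an input $\omega$ has two coordinates of $h+1$ digits in base $\ell$. As in [6], an alternating machine $M_\omega$ verifies a proposed entry as follows. It guesses the three entries of the preceding row that determine it, checks that they yield it, and universally chooses one of them to verify next. At time zero it compares the entry with the initial configuration, with $\omega$ built into its transition table. It starts by proposing that the first cell of the last row records acceptance.

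Only the coordinates are kept on the tape, one digit per cell. With separators they fit into $2^m=4h$ cells when $m$ is large. The machine has $O(\ell)$ states and tape symbols. Propositions 7, 8 and 11 therefore reduce $L$ to our problem in time $O(\ell^d)$. The exponent $d$ is absolute, although the constant factor depends on $m$ and $S$.

Take $\varepsilon=1/(12d)$. An algorithm as in the statement would decide $L$ in time $O(\ell^d+\ell^{h/3})$. This is impossible once $h\ge3d$. ∎

## 6 Reducing the cost

We finally change the ingredients of the problem one at a time. Say that definitions $H\leftarrow C_1,\dots,H\leftarrow C_r$ separate $a$ from $b$ *jointly* if together they entail $H(a)$, but not $H(b)$, under role closure. By the argument of Section 2, this means that $C_1\sqcup\dots\sqcup C_r$ separates $a$ from $b$.

**Proposition 16.** *Separability without missing facts is ExpTime-complete. So is joint separability, with or without missing facts.*

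*Proof.* For $m=0$ there is at most one world, so the two problems coincide, and Proposition 3 gives the upper bound.

In general, joint separation is possible iff there is a world $w'$ such that, for every world $w$, some concept is true of $a$ in $w$ and false of $b$ in $w'$. Each of these at most $4^m$ conditions is an instance without missing facts, on the disjoint union of two worlds. This takes exponential time altogether.

For hardness, repeat the proof of Theorem 12 for alternating polynomial space, so that $2^m$ is polynomial. Write out disjoint copies of all worlds of $\mathcal K_G$, with every label asserted. Let $a_\sigma$ be the copies of $a$, and let $b'$ be one copy of $b$. Add individuals $a^*,b^*$ with label $0$. Both have all the $a_\sigma$ as fillers, and $b^*$ also has $b'$.

A conjunct true of $a^*$ and false of $b^*$ must be some $\forall P.D$. Such a concept separates $a^*$ from $b^*$ iff $D$ separates $a$ from $b$ in $\mathcal K_G$. ∎

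**Proposition 17.** *Separability by $\mathcal{ALCR}$ concepts is $\Sigma_2^p$-complete when the vocabulary is part of the input. Without missing facts it is in P.*

*Proof.* As in Proposition 16, separation is possible iff there is a world $w'$ such that, for every world $w$, some $\mathcal{ALCR}$ concept distinguishes $a$ in $w$ from $b$ in $w'$.

This last condition can be tested in polynomial time. Compute the largest relation between the two worlds in which related individuals satisfy the same atoms, and every filler of either is related to a filler of the other reached by at least the same primitive roles. Since $\mathcal{ALCR}$ is closed under negation, the argument of Proposition 5, applied in both directions, shows that this relation is indistinguishability. Both upper bounds follow.

For hardness, recall that deciding $\forall\bar x\,\exists\bar y\,\varphi$, with $\varphi$ in 3-CNF, is $\Pi_2^p$-complete [13]. Use one atom. Take individuals $x_i,x'_i,y_l$ with missing labels, and individuals $o_0,o_1$ with labels $0,1$. None of these has fillers. All further individuals have label $0$.

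Assert $P_i(a,x_i)$ and $P_i(b,x'_i)$ for each $i$. For each clause take a new role $Q$. For each satisfying assignment $(e_1,e_2,e_3)$ to its variables, give $a$ and $b$ a common $Q$-filler, whose $S_1$-, $S_2$- and $S_3$-fillers are $o_{e_1},o_{e_2},o_{e_3}$. Give $a$ one more $Q$-filler, whose $S_1$-, $S_2$- and $S_3$-fillers are the three variables of the clause.

Now $a$ in $w$ is indistinguishable from $b$ in $w'$ iff each $x_i$ has in $w$ the label that $x'_i$ has in $w'$, and the labels in $w$ satisfy $\varphi$. Hence $a$ is separable from $b$ iff $\forall\bar x\,\exists\bar y\,\varphi$ is false. ∎

## 7 Conclusions

Under role closure, the completions of one incomplete example can simulate exponentially many tape cells. Finding a single non-recursive $\mathcal{ALER}$ definition that covers them all, while avoiding one negative example, is therefore exponentially harder than learning from complete data. The definition may have to be triply exponentially large, whichever refinement operator or heuristic is used to search for it.

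The difficulty comes from requiring one disjunction-free definition to work in every world. The covering algorithm imposes this requirement when it tests definitions one at a time. On $\mathcal K_m$, the two fixed definitions $H\leftarrow E_0$ and $H\leftarrow E_1$ jointly separate the examples, yet neither covers the positive example, so neither receives credit for it. Testing definitions jointly removes the extra exponential from the decision problem (Proposition 16). This suggests heuristics that reward a definition for covering an example in *some* of its worlds.

We have not treated recursive definitions or definitions using atoms outside the knowledge base. Our lower bounds also use cyclic Aboxes, and we leave the acyclic case open.
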